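\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite,times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reach}{\mathcal R}
\newcommand{\unit}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Sharp Time of the Last Mistake in Networks\\
Using Gossip Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how long agents that run gossip dual averaging keep making mistakes. We consider any network of bounded degree in which a few agents receive informative signals, at a rate comparable to the rate of communication. The algorithm is known to be accurate with high probability at each large time. We show that accuracy at all large times simultaneously costs a polynomial factor, and we find its exact exponent. If $\Gamma_t$ is the largest mean log-belief ratio, then the log-belief ratio of an agent $x$ near the informed agents has lower envelope $\Gamma_t-(\log t)/\eta_x$, where $\eta_x$ is given by a variational formula. The upper and lower bounds match uniformly over the network and its size. On expanders with $n$ agents and total information rate $D$, the last mistake of $x$ therefore occurs at time $(1+o(1))\,n\log n/(\eta_xD)$, while on a ring it occurs at a bounded time. The planar torus shows both behaviors, separated by an explicit threshold. On infinite networks we characterize when convergence in probability holds, and when it can be improved to almost sure convergence. No stepsize rule removes these mistakes.
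\end{abstract}

\section{Introduction}

In distributed estimation and social learning, agents who cannot identify an unknown state on their own try to do so by exchanging opinions with their neighbors \cite{jmst,rad}. Shahrampour and Jadbabaie \cite{sj} derived a rule for this task from distributed dual averaging \cite{duchi}. Each agent accumulates log-likelihoods, averages them with a neighbor at the ticks of a gossip clock \cite{boyd}, and forms a Gibbs distribution with unit stepsize. They proved that beliefs converge in probability. They also proved that, at each large time, the error is exponentially small with high probability, at a rate $D(\theta_2)$ equal to the Kullback--Leibler divergence averaged over the agents.

Much more is now known when the network is fixed and time grows. Almost sure convergence and large deviations were obtained in \cite{lalitha}, and rates that hold after a network dependent transient in \cite{nou}. The constant factor lost to a fusion center is studied in \cite{huang,carpentiero}. For random networks, Bajovi\'c and coauthors \cite{bajovic12,bajovic22} bound the large deviation rates and identify them in special cases, and \cite{srj} gives a finite-time bound. These results do not say when an agent in a large network stops being wrong. For instance, the bound of \cite{srj} is vacuous for the first order $D(\theta_2)^{-2}$ slots, and $D(\theta_2)$ is tiny when few agents are informed. Pairwise averaging on large and infinite graphs has also been studied in probability theory, either without new input \cite{aldous,epp} or with load arriving throughout the graph \cite{kraizberg}.

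The goal of this paper is to find the best form of the theorems of \cite{sj} that holds uniformly in time and in the size of the network. We treat all networks of bounded degree with a bounded number of informed agents. Theorem \ref{main} gives the lower envelope of the log-belief ratio and the probability of a mistake, with matching constants. It has three consequences. First, on well connected networks the last mistake of an agent $x$ near the informed agents occurs in slot $(1+o(1))\log n/(\eta_xD(\theta_2))$. This is later, by a factor of order $\log n$, than the slot at which $x$ becomes correct with any given confidence. Second, both connectivity and proximity to the data can hurt. On a ring the same agent settles in bounded time, and on a lattice with one informed agent $\eta_x$ is proportional to one plus the distance from that agent. Third, convergence in probability cannot always be improved to almost sure convergence. We give an example on $\mathbb Z^2$ in which every agent learns in probability and exactly $85$ agents are wrong at arbitrarily late times.

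The key observation is that late mistakes have a local cause. A few links stay silent while the informed agents see misleading signals, and a short burst of exchanges then carries this evidence to $x$. That silent links govern large deviations on a fixed network is an idea of \cite{bajovic12,bajovic22}. Our main task is to prove that no other mechanism is cheaper, with constants that do not depend on the network. We use the time-reversed averaging process of H\"aggstr\"om \cite{haggstrom} and an inequality for it due to Gollin {\it et al.} \cite{tea}. For this process we build an exponential supermartingale from the Green function and the standard quadratic potential \cite{boyd,aldous}. Moment generating functions with a quadratic correction are also used in \cite{kraizberg}, to bound load gaps.

The paper proceeds as follows. Section II describes the model and the problem. Section III introduces the reversed process and the constant $\eta_x$. Section IV proves the matching bounds and derives the time of the last mistake. Section V concludes.

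\section{Preliminaries}

\subsection{Agents and Observation}

The set of agents $V$ has size $n\le\infty$. There are two states, the true state $\theta_1$ and a false state $\theta_2$, and priors are uniform. With more states, our results apply separately to the belief ratio of $\theta_1$ to each false state.

Agents in a set $A\subset V$ are {\it informed}, and for all other agents the two states are observationally equivalent. Agent $a\in A$ receives signals at rate $\rho_a$, with positive likelihoods $\ell_a(\cdot|\theta)$. Signals are independent over time and agents. Let $\xi_a$ denote the log-likelihood ratio $\log[\ell_a(s|\theta_1)/\ell_a(s|\theta_2)]$ of a signal $s$ drawn under $\theta_1$, and put
\[
D_a=\rho_a\E\xi_a,\qquad \psi_a(u)=\rho_a\big(\E e^{-u\xi_a}-1\big).
\]
We assume
\begin{description}
\item[A1.] The set $A$ is finite and nonempty, and each $D_a>0$.
\item[A2.] $\E\xi_a^2<\infty$, and $\psi_a(u)<\infty$ for all $u\ge0$.
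\end{description}
Assumption (A2) covers finite alphabets and Gaussian shifts. The function $\psi_a$ is convex, vanishes at $0$ and $1$, has right derivative $-D_a$ at $0$, and tends to infinity. We write $D=\sum_aD_a$ and $\Psi(v)=\sum_{a\in A}\psi_a(v(a))$ for $v:V\to[0,\infty)$.

\subsection{Time Model and Communication Structure}

Agents communicate over a graph $G=(V,E)$ with distance $d(\cdot,\cdot)$. Agent $i$ wakes at unit rate and contacts a neighbor $j$ with probability $P_{ij}$. The edge $e=\{i,j\}$ is thus used at rate $\lambda_e=P_{ij}+P_{ji}\le2$. We write $\lambda(F)=\sum_{e\in F}\lambda_e$, and $\partial S$ for the set of edges leaving $S\subset V$. We assume
\begin{description}
\item[A3.] The graph is connected, its degrees are at most $\Delta$, and $\lambda_e\ge\lambda_0>0$ for all $e\in E$.
\end{description}

For finite $n$ we use the slotted model of \cite{sj}, and give each slot its mean duration $h=1/n$. In each slot one edge is chosen, namely $e$ with probability $h\lambda_e$. Then each $a\in A$ independently receives a signal with probability $h\rho_a$, and an uninformative blank otherwise. This is an instance of the model of \cite{sj}, with $D(\theta_2)=D/n^2$. The blanks keep the information per unit time fixed as $n$ grows. Times are multiples of $h$, and time integrals are left Riemann sums with step $h$.

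For $n=\infty$ we put $h=0$, and let edges and signals follow independent Poisson processes with rates $\lambda_e$ and $\rho_a$.

{\it Throughout, constants depend only on $\Delta$, $\lambda_0$, the list of pairs $(\rho_a,\text{law of }\xi_a)$, and the parameters fixed in the statement at hand.} They do not otherwise depend on the network. The constant $C$ may change from line to line.

\subsection{Problem Setup and Formulation}

Let $z_t(x)$ be the difference between the two components of the dual variable of agent $x$, with $z_0=0$. The algorithm of \cite{sj} acts on $z$ in two ways. An {\it exchange} on an edge replaces the values at its endpoints by their average, and a signal at $a$ adds its log-likelihood ratio to $z(a)$. With stepsize $\alpha_t>0$ the beliefs satisfy
\[
\mu_{x,t}(\theta_2)/\mu_{x,t}(\theta_1)=\exp[-\alpha_tz_t(x)].
\]
As in \cite{sj} we take $\alpha_t=1$, so agent $x$ learns when $z_t(x)\to\infty$.

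\begin{definition}
Agent $x$ makes a {\it mistake} at time $t$ if $z_t(x)\le0$. Its {\it last mistake} occurs at $T_x=\sup\{t:z_t(x)\le0\}$.
\end{definition}

A mistake means that $\mu_{x,t}(\theta_1)\le1/2$. Note that $T_x$ is the same for every stepsize sequence.

\section{Belief Evolution via Reversed Gossip}

We begin with the mean of $z_t$. Let $f(a)=D_a$ on $A$ and $f=0$ elsewhere, and define
\[
Lv(y)=\tfrac12\sum_{y'\sim y}\lambda_{yy'}\big(v(y')-v(y)\big).
\]
The mean gossip matrix of a slot is $I+hL$. Put $q_t=(I+hL)^{t/h}f$, which is read as $e^{tL}f$ when $h=0$. Then
\begin{equation}\label{green}
g_t\triangleq\E z_t=\int_0^tq_s\,ds,\qquad Lg_t=q_t-f .
\end{equation}
The vector $q_t$ is nonnegative and has sum $D$. We set $\Gamma_t=\max_yg_t(y)$, and write $\nabla_ev$ for the difference of $v$ along the arbitrarily oriented edge $e$. An agent is {\it $r$-close} if it is within distance $r$ of every informed agent.

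\begin{lemma}\label{mean}
Let $b=2D/\lambda_0$. For all $t>0$:
(i) $|\nabla_eg_t|\le b$ for every edge $e$;
(ii) $g_t(x)\ge\Gamma_t-br$ if $x$ is $r$-close;
(iii) $\|q_t\|_\infty\le D/N+CN/\sqrt t$ for every positive integer $N\le n$.
\end{lemma}

\begin{proof}
(i) Let $e=\{y,y'\}$ with $g_t(y)>g_t(y')$. The set $U=\{g_t\ge g_t(y)\}$ is finite because $g_t$ is nonnegative and summable. Summing \eqref{green} over $U$ gives $\frac12\sum_{e'\in\partial U}\lambda_{e'}|\nabla_{e'}g_t|\le D$, and $e\in\partial U$.

(ii) Outside $A$ we have $Lg_t\ge0$, so all neighbors of a maximizer outside $A$ are maximizers. Hence the maximum is attained in $A$, and (i) applies.

(iii) For finite $n$, the matrix $I+hL$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. In both time models the spectral theorem therefore gives
\[
\tfrac12\sum_e\lambda_e(\nabla_eq_t)^2\le\|f\|_2^2\sup_{\nu\ge0}\nu e^{-2\nu t}\le D^2/t .
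\]
A connected set of $N$ vertices containing $y$ has a vertex at which $q_t\le D/N$. That vertex is within distance $N$ of $y$.
\end{proof}

We next describe the fluctuations. Let $\Reach_x$ be the set of vectors obtained from the unit vector $\unit_x$ by finitely many exchanges. Fix $t$ and $w\in\Reach_x$. Let $w_s$ be the result of applying to $w$ the exchanges of $(t-s,t]$ in reverse order. Then $(w_s)$ is itself a gossip process without signals. It does not explode when $n=\infty$, since its jump rate is at most $2\Delta$ times the size of its support, which grows by at most one per jump. Exchanges are symmetric matrices, so for $\tau\le t$,
\begin{equation}\label{dual}
\ip{w}{z_t}=\sum w_{t-s}(a)\,\xi+\ip{w_\tau}{z_{t-\tau}} .
\end{equation}
The sum runs over the signals in $(t-\tau,t]$, where $s$, $a$ and $\xi$ are the time, receiver and log-likelihood ratio of the signal. Take $\tau=t$ and condition on the exchanges. Using $1+h\psi\le e^{h\psi}$ when $h>0$, we get for $\eta\ge0$
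\begin{equation}\label{fk}
\E e^{-\eta\ip{w}{z_t}}\le\E\exp\int_0^t\Psi(\eta w_s)\,ds .
\end{equation}
We will use the following result of Gollin {\it et al.} \cite[Theorem 1.1]{tea}. On every connected graph, finite or infinite,
\begin{equation}\label{teabound}
w(y)\le\frac1{d(x,y)+1}\quad\text{for all }w\in\Reach_x,\ y\in V.
\end{equation}

For a finite set $F\subset E$, let $w^F$ equal the average of $w$ on each finite component of $G-F$, and zero on each infinite component. It describes the weights reached when the edges of $F$ stay silent for a long time.

\begin{definition}
The {\it critical exponent} $\eta_x$ of agent $x$ is the supremum of the numbers $\eta\ge0$ such that
\begin{equation}\label{eta}
\Psi(\eta w^F)\le\lambda(F)\quad\text{for all }w\in\Reach_x\text{ and finite }F .
\end{equation}
\end{definition}

By convexity and continuity, \eqref{eta} holds for every $\eta\in[0,\eta_x]$. The next lemma shows that the vectors $w^F$ can be approximated in a bounded number of steps, whatever the network.

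\begin{lemma}\label{moves}
For every $\delta>0$ there are constants $k$ and $M$ with the following property. For every $w\in\Reach_x$ and finite $F$, some sequence of at most $M$ exchanges inside the ball of radius $k$ around $x$ turns $\unit_x$ into a vector $w'$ with $\|w'-w^F\|_\infty\le\delta$. In particular, $w^F$ also satisfies \eqref{teabound}.
\end{lemma}

\begin{proof}
Cycling through the edges of a finite connected subgraph drives a vector to its average on that subgraph. Do this on each finite component of $G-F$ that meets the support of $w$. In each infinite component that meets the support, do it on a large finite connected subgraph containing that part of the support. This gives an element of $\Reach_x$ within $\delta/3$ of $w^F$.

Take $k\ge3/\delta$. From the sequence producing this element, delete all exchanges that are not inside the ball. We claim that the original and the modified evolutions always differ by at most $1/(k+1)$ in the maximum norm. A common exchange does not increase their distance. A deleted exchange affects only two vertices at distance at least $k$ from $x$, where both vectors lie in $[0,1/(k+1)]$ by \eqref{teabound}. This proves the claim.

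Finally, there are finitely many rooted balls of radius $k$ and degree at most $\Delta$. For each, the reachable vectors form a bounded set in a finite dimensional space, so finitely many of them form a $\delta/3$-net. Let $M$ be the largest number of exchanges needed to reach a point of one of these nets.
\end{proof}

\begin{proposition}\label{value}
We have $\eta_x\ge d(x,A)+1$. If $x$ is $r$-close, then $\eta_x$ is at most a constant $\bar\eta(r)$. Suppose moreover that $A=\{o\}$, let $\eta^\ast>1$ solve $\psi_o(\eta^\ast)=\lambda(\partial\{o\})$, and put $d=d(x,o)$. Then
\begin{equation}\label{explicit}
\eta_x\le(d+1)\eta^\ast ,
\end{equation}
with equality if $\lambda(\partial S)\ge\lambda(\partial\{o\})$ for every set $S\ni o$ with $|S|<(d+1)\eta^\ast$.
\end{proposition}

\begin{proof}
If $\eta\le d(x,A)+1$, then $\eta w^F\le1$ on $A$, so $\Psi(\eta w^F)\le0$. If $x$ is $r$-close, then $\{x\}\cup A$ lies in a connected set $S$ with $|S|\le1+r|A|$. Averaging on $S$ gives $w\in\Reach_x$ with $w\ge1/(2|S|)$ on $A$. Let $F$ consist of all edges touching $A$. Then $w^F=w$ on $A$ and $\lambda(F)\le2\Delta|A|$, so \eqref{eta} fails once $\eta$ exceeds a constant.

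For \eqref{explicit}, average along a shortest path to bring $w(o)$ arbitrarily close to $1/(d+1)$, and take $F=\partial\{o\}$. For equality, let $\eta=(d+1)\eta^\ast$, take any $w$ and $F$, and let $S$ be the component of $o$ in $G-F$. If $|S|\ge\eta$, then $\eta w^F(o)\le1$ and \eqref{eta} holds. Otherwise, since $\eta w^F(o)\le\eta^\ast$ and $\partial S\subset F$, we have $\psi_o(\eta w^F(o))\le\lambda(\partial\{o\})\le\lambda(F)$.
\end{proof}

Under {\it uniform gossip}, where $P_{ij}=1/\deg i$, every regular graph has $\lambda(\partial\{o\})=2$. The condition for equality then holds on $\mathbb Z^k$ and on large tori, because each of the $k$ coordinate lines through $o$ contains two edges of $\partial S$.

\section{Distributed Learning in Large Networks}

We now show that $z_t(x)$ falls a distance $y$ below its mean with probability about $e^{-\eta_xy}$. The upper bound rests on one deterministic inequality. Fix $\epsilon\in(0,1/2)$ and $\bar\eta\ge1$, and put
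\begin{equation}\label{params}
\eta=(1-\epsilon)\min\{\eta_x,\bar\eta\},\qquad\beta=(1-\epsilon)\eta .
\end{equation}
Let $w^e$ denote the vector $w$ after an exchange on $e$, and define
\[
H_t(w)=K\|w\|_2^2-\beta\ip{w}{g_t}.
\]

\begin{lemma}\label{drift}
Given $\epsilon$ and $\bar\eta$, there are constants $K$ and $n_0$ such that for all $n\ge n_0$, $x\in V$, $w\in\Reach_x$ and $t\ge0$,
\begin{multline}\label{driftineq}
\Psi(\eta w)+\beta\ip{w}{q_t}+\sum_e\lambda_e\big(e^{H_t(w^e)-H_t(w)}-1\big)\\
\le\chi(t)\triangleq\big(\bar\eta\|q_t\|_\infty-\epsilon\lambda_0/2\big)^+ .
\end{multline}
\end{lemma}

\begin{proof}
For finitely supported $v$, let $u_e(v)=\frac\beta2\nabla_ev\,\nabla_eg_t$. With $B=\bar\eta b/2$, Lemma \ref{mean} gives $|u_e(v)|\le B|\nabla_ev|$. Summation by parts and \eqref{green} give
\begin{equation}\label{parts}
\sum_e\lambda_eu_e(v)=\beta\ip{v}{f-q_t}.
\end{equation}
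An exchange on $e$ lowers $\|w\|_2^2$ by $(\nabla_ew)^2/2$ and lowers $\ip{w}{g_t}$ by $\nabla_ew\nabla_eg_t/2$. So the sum in \eqref{driftineq} is $\sum_e\lambda_eJ_e$, where
\[
J_e=\exp\big[u_e(w)-K(\nabla_ew)^2/2\big]-1 .
\]
Choose $\delta\in(0,1)$ so small that $4B\delta\le1$ and
\begin{equation}\label{small}
\psi_a(u)\le-(1-\epsilon)D_au\quad\text{for }0\le u\le2\bar\eta\delta,\ a\in A.
\end{equation}
One more smallness condition, which does not involve $K$, appears at the end of the proof. Then choose $K\ge2B^2$ with $\exp(B-K\delta^4/2)\le\delta$, and choose $n_0>1/\delta$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, we have
\begin{equation}\label{flat}
J_e\le u_e(w)\quad\text{whenever }|\nabla_ew|\le2\delta .
\end{equation}

{\it Case 1: $\|w\|_\infty\le2\delta$.} By \eqref{flat} and \eqref{parts}, the left side of \eqref{driftineq} is at most $\Psi(\eta w)+\beta\ip{w}{f}$. This is nonpositive by \eqref{small}.

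{\it Case 2: $\|w\|_\infty>2\delta$.} Let $U=\{w>\delta\}$, so that $|U|<1/\delta$. Let $F$ be the set of edges that touch $U$ and have $|\nabla_ew|>\delta^2$.

Suppose that $w(y)>2\delta$, and follow a simple path in $G-F$ from $y$. Up to its first exit from $U$, the path takes at most $|U|$ steps, and each changes $w$ by at most $\delta^2$. The total change is less than $\delta$, so the path cannot exit. Hence the component of $y$ lies in $U$, and $w$ stays within $\delta$ of $w(y)$ on it. Since $U\ne V$, it follows that $F\ne\emptyset$. On components that contain no such $y$, both $w$ and $w^F$ lie in $[0,2\delta]$. Therefore $\|w-w^F\|_\infty\le2\delta$. Each $\psi_a$ is Lipschitz on $[0,\bar\eta]$, so convexity, \eqref{eta} and \eqref{params} give
\begin{equation}\label{gain}
\Psi(\eta w)\le\Psi(\eta w^F)+C\delta\le(1-\epsilon)\lambda(F)+C\delta .
\end{equation}

Now let $v=\min\{w,\delta\}$. We compare $J_e$ with $u_e(v)$ on three kinds of edges.
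\begin{itemize}
\item If $e$ does not touch $U$, then $J_e\le u_e(w)=u_e(v)$.
\item If $e$ touches $U$ and $e\notin F$, then $J_e\le u_e(w)\le u_e(v)+2B\delta^2$. These edges have total rate at most $2\Delta/\delta$.
\item If $e\in F$, then $J_e\le\delta-1\le u_e(v)-1+(1+B)\delta$, by the choice of $K$.
\end{itemize}
By \eqref{parts} and $q_t\ge0$, we have $\sum_e\lambda_eu_e(v)\le\beta D\delta$. Adding these bounds to \eqref{gain}, the left side of \eqref{driftineq} is at most
\[
\bar\eta\|q_t\|_\infty+C\delta-\big(\epsilon-(1+B)\delta\big)\lambda(F),
\]
where $C$ depends on neither $\delta$ nor $K$. Since $\lambda(F)\ge\lambda_0$, this is at most $\chi(t)$ when $\delta$ is small enough.
\end{proof}

The quadratic term thus has two roles. On nearly flat edges it absorbs the second order error. On steep edges it makes the reversed process pay almost the full rate $\lambda_e$ for keeping the edge silent, and this yields the exact constant.

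\subsection{Concentration Analysis}

We first turn Lemma \ref{drift} into moment bounds.

\begin{lemma}\label{moment}
Given $\epsilon$ and $\bar\eta$, there are constants $C$ and $n_0$ such that for all $n\ge n_0$, $x\in V$, $w\in\Reach_x$ and $t\ge0$,
\begin{align}
\E e^{-\eta\ip{w}{z_t}}&\le Ce^{-\beta\ip{w}{g_t}},\label{m1}\\
\E\sup_{t\le s\le t+1}e^{-\eta z_s(x)}&\le Ce^{-\beta g_t(x)},\label{m2}\\
\E\big|\ip{w}{z_t-g_t}\big|&\le2\epsilon\Gamma_t+C.\label{m3}
\end{align}
\end{lemma}

\begin{proof}
For $0\le s\le t$ let
\[
M_s=\exp\Big[\int_0^s\Psi(\eta w_u)\,du+H_{t-s}(w_s)-\int_{t-s}^t\chi(u)\,du\Big].
\]
If $h=0$, the drift of $M_s$ is $M_s$ times the left side minus the right side of \eqref{driftineq}, evaluated at $w_s$ and $t-s$. If $h>0$, put $s'=t-s-h$. Since $H_{s'}(w_s)-H_{s'+h}(w_s)=h\beta\ip{w_s}{q_{s'}}$, the conditional mean of $M_{s+h}/M_s$ is
\[
e^{h[\Psi(\eta w_s)+\beta\ip{w_s}{q_{s'}}-\chi(s')]}\Big(1+h\sum_e\lambda_eJ_e\Big)\le1,
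\]
with $J_e$ evaluated at $w_s$ and $s'$. In both cases $M$ is a nonnegative local supermartingale, so $\E M_t\le M_0\le e^{K-\beta\ip{w}{g_t}}$.

We have $\chi\le\bar\eta D$. By Lemma \ref{mean}(iii), $\chi$ vanishes after a constant time if $n_0$ is large. Hence $\int_0^\infty\chi\le C$. Since $H_0\ge0$, inequality \eqref{m1} follows from \eqref{fk}.

For \eqref{m2}, bound the supremum by the value at $t$ plus the sum of the values just after the updates of agent $x$ in $(t,t+1]$. Updates occur at rate at most $2\Delta+\max_a\rho_a$, independently of the past. An update turns the current vector $z$ into the value $\ip{w}{z}$ at $x$, possibly plus an independent copy of $\xi_x$. Here $w$ is $\unit_x$, or $(\unit_x+\unit_y)/2$ for a neighbor $y$. In either case $w\in\Reach_x$ and $\ip{w}{g_s}\ge g_t(x)-b$ for $s\ge t$. Thus \eqref{m1} and (A2) give \eqref{m2}.

For \eqref{m3}, let $Z=\ip{w}{z_t}$, which has mean $m\in[0,\Gamma_t]$. By \eqref{m1}, $\E((1-\epsilon)m-Z)^+\le C$. Hence $\E|Z-m|=2\E(m-Z)^+\le2\epsilon m+2C$.
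\end{proof}

The next lemma shows that the exponent $\eta_x$ cannot be improved. Its proof combines Lemma \ref{moves} with Cram\'er's change of measure.

\begin{lemma}\label{dip}
Given $r$ and $\epsilon\in(0,1)$, there are constants $C$, $n_0$ and $y_0$ such that the following holds. If $n\ge n_0$, $x$ is $r$-close and $y\ge y_0$, then for some integer $\tau\le Cy$,
\[
\Prob\big(z_\tau(x)\le-y\big)\ge\exp[-(1+\epsilon)\eta_xy].
\]
\end{lemma}

\begin{proof}
Let $\eta_1=(1+\epsilon/2)\eta_x\le2\bar\eta(r)$. There are $w\in\Reach_x$ and $F$ such that $u=w^F$ satisfies $\Psi(\eta_1u)>\lambda(F)$. In particular $\lambda(F)\le C$. If $n\ge\eta_1$, then $F\ne\emptyset$, because otherwise $u\equiv h$ and $\Psi(\eta_1u)\le0$.

The convex function $\varphi(\zeta)=\Psi(\zeta u)$ vanishes at $0$, so $\varphi(\zeta)=\lambda(F)$ for some $\zeta\in(0,\eta_1)$. Its slope $\sigma=\varphi'(\zeta)$ satisfies $\lambda_0/\eta_1\le\sigma\le C$.

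Fix a small $\delta>0$ and a large integer $m$, and put $\tau=m+1$. Let $X=\sum u(a)\xi$ and $X'=\sum|\xi|$, where the sums run over the signals in $(0,m]$. We consider three independent events.

$\mathcal E_1$: In $(m,m+1]$ no signal arrives, and the exchanges touching the ball of Lemma \ref{moves} are exactly those given by that lemma, in reverse order. For large $n$ its probability is at least a constant $p(\delta)>0$.

$\mathcal E_2$: No edge of $F$ is used in $(0,m]$. Its probability is at least $\exp[-m(\lambda(F)+Ch)]$.

$\mathcal E_3$: $|X+\sigma m|\le\delta m$ and $X'\le C_1m$.

To estimate $\Prob(\mathcal E_3)$, note that $\log\E e^{-\zeta X}=m(\lambda(F)+O(h))$. Let $\mathbb Q$ have density proportional to $e^{-\zeta X}$. Under $\mathbb Q$ the signal processes still have independent increments. By (A2), $X$ then has mean $-m(\sigma+O(h))$ and variance at most $Cm$, and $X'$ has mean at most $Cm$. Take $C_1=4C$. The inequalities of Chebyshev and Markov give $\mathbb Q(\mathcal E_3)\ge1/2$ for large $m$ and $n$. Hence
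\[
\Prob(\mathcal E_3)\ge\tfrac12\exp\big[m(\lambda(F)-\zeta\sigma-\zeta\delta-Ch)\big].
\]

Run the reversed process from $\unit_x$ at time $\tau$. On $\mathcal E_1$ we have $\|w_1-u\|_\infty\le\delta$. Exchanges outside $F$ fix $u$ and do not increase the maximum norm, so on $\mathcal E_2$ this bound persists for $1\le s\le\tau$. By \eqref{dual}, on all three events,
\[
z_\tau(x)\le X+\delta X'\le-m\big(\sigma-(1+C_1)\delta\big).
\]
Their intersection has probability at least
\[
\tfrac12\,p(\delta)\exp[-m(\zeta\sigma+\zeta\delta+Ch)].
\]
Take $m=\lceil y/(\sigma-(1+C_1)\delta)\rceil$. Since $\zeta<(1+\epsilon/2)\eta_x$ and $\sigma$ lies between two positive constants, the claim follows by choosing first $\delta$ small and then $n_0$ and $y_0$ large.
\end{proof}

\subsection{Learning Rate Analysis}

We can now state the main result.

\begin{theorem}\label{main}
Given $r$ and $\epsilon\in(0,1)$, there are constants $n_0$ and $t_0$ such that the following hold for every network with $n_0\le n\le\infty$ and every $r$-close agent $x$.

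(a) With probability at least $1-\epsilon$, for all $s\ge t_0$,
\[
z_s(x)\ge(1-\epsilon)\Gamma_s-(1+\epsilon)\frac{\log s}{\eta_x}.
\]

(b) For each $t\ge t_0$, with probability at least $1-\epsilon$ there is $s\in[(1-\epsilon)t,t]$ such that
\[
z_s(x)\le(1+\epsilon)\Gamma_t-(1-\epsilon)\frac{\log t}{\eta_x}.
\]

(c) Whenever $\Gamma_t\ge t_0$,
\[
e^{-(1+\epsilon)\eta_x\Gamma_t}\le\Prob\big(z_t(x)\le0\big)\le e^{-(1-\epsilon)\eta_x\Gamma_t}.
\]
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{moment} with $\epsilon'=\epsilon/4$ and $\bar\eta=\bar\eta(r)$, so that $\eta=(1-\epsilon')\eta_x$. For each integer $k\ge1$, \eqref{m2} and Markov's inequality show that
\[
\inf_{k\le s\le k+1}z_s(x)\ge(1-\epsilon')g_k(x)-\frac{1+\epsilon'}{1-\epsilon'}\,\frac{\log k}{\eta_x}
\]
fails with probability at most $Ck^{-1-\epsilon'}$. Sum over $k\ge t_0-1$. For $s\in[k,k+1]$ we have $g_k(x)\ge\Gamma_s-D-br$. Since $(1+\epsilon')/(1-\epsilon')\le1+2\epsilon/3$, the constant $D+br$ is absorbed when $t_0$ is large.

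(b) Let $y=(1-\epsilon/2)(\log t)/\eta_x$, and take $\tau\le C\log t$ from Lemma \ref{dip}, applied with $\epsilon/2$. The interval $[(1-\epsilon)t,t]$ contains at least $\epsilon t/(2\tau)$ disjoint windows $(s-\tau,s]$ with integer endpoints. For each window, \eqref{dual} reads
\begin{equation}\label{window}
z_s(x)=Y_s+\ip{w_\tau}{z_{s-\tau}} .
\end{equation}
Here $Y_s$ and $w_\tau\in\Reach_x$ depend only on the window, and $Y_s$ has the law of $z_\tau(x)$. The events $\{Y_s\le-y\}$ are independent, and each has probability at least $t^{-1+\epsilon^2/4}$. For large $t$, one of them occurs with probability at least $1-\epsilon/2$.

Consider the {\it last} window in which this happens. The event that it is a given window $(s-\tau,s]$ is determined after time $s-\tau$, and so is $w_\tau$. They are therefore independent of $z_{s-\tau}$. Put $v=\epsilon\Gamma_t+\epsilon(\log t)/(2\eta_x)$. By \eqref{m3}, applied with $\epsilon^2/8$, the conditional probability that $\ip{w_\tau}{z_{s-\tau}}>\Gamma_t+v$ is at most $(\epsilon^2\Gamma_t/4+C)/v$. This is at most $\epsilon/2$ for large $t$. Otherwise \eqref{window} gives $z_s(x)\le\Gamma_t+v-y$, as required.

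(c) The upper bound follows from \eqref{m1}, with the parameters used in (a), and Lemma \ref{mean}(ii). For the lower bound, apply Lemma \ref{dip} with $\epsilon/4$ and $y=(1+\epsilon/4)\Gamma_t$. We have $t\ge\Gamma_t/D\ge t_0/D$. So Lemma \ref{mean}(iii) makes $\Gamma_t/t$ as small as we wish when $n_0$ and $t_0$ are large, and thus $\tau\le t$. Use \eqref{window} with $s=t$. By \eqref{m3}, applied with $\epsilon/32$, the conditional probability given the window that $\ip{w_\tau}{z_{t-\tau}}\le y$ is at least $1/2$. Hence a mistake has probability at least $\frac12\exp[-(1+\epsilon/4)^2\eta_x\Gamma_t]$.
\end{proof}

By \eqref{m3}, the belief ratio of $\theta_2$ to $\theta_1$ is about $e^{-\Gamma_t}$ at a typical time. On a fixed finite network $\Gamma_t\sim Dt/n$, which is the rate found in \cite{sj}. Parts (a) and (b) show that a bound valid at all times and for all network sizes needs the extra factor $t^{1/\eta_x}$, and that this factor suffices.

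\subsection{Last Mistake Analysis}

Theorem \ref{main} reduces the study of $T_x$ to comparing $\eta_x\Gamma_t$ with $\log t$. For fixed $r$ and $\gamma\in(0,1)$, each of the following conclusions holds with probability tending to one as $\min\{n,t\}\to\infty$, uniformly over networks:
\begin{align}
\eta_x\Gamma_s\ge(1+\gamma)\log s\ \ \forall s\ge t\ &\Rightarrow\ T_x\le t,\label{early}\\
\eta_x\Gamma_t\le(1-\gamma)\log t\ &\Rightarrow\ T_x\ge(1-\gamma)t.\label{late}
\end{align}

We first treat well connected networks. Let $R_n$ be the largest effective resistance between two agents, for the conductances $\lambda_e/2$. It is bounded on expanders and on tori of dimension at least three \cite{chandra}.

\begin{theorem}\label{cutoff}
Consider finite networks with $n\to\infty$ and $R_n=o(\log n)$, in which $A$ has bounded diameter. If $d(x,A)$ is bounded, then
\[
\frac{\eta_xD\,T_x}{n\log n}\overset{p}{\longrightarrow}1 .
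\]
The same limit holds for the last mistake in the whole network, with $\max_yT_y$ in place of $T_x$ and $\eta_{\min}=\min_y\eta_y$ in place of $\eta_x$.
\end{theorem}

\begin{proof}
Let $v$ solve $-Lv=\unit_y-\unit_{y'}$. Its oscillation is the effective resistance between $y$ and $y'$. By \eqref{green}, $g_t(y)-g_t(y')=\ip{v}{f-q_t}\le DR_n$. The average of $g_t$ is $Dt/n$, so
\begin{equation}\label{osc}
\Gamma_t\ge Dt/n,\qquad\|g_t-Dt/n\|_\infty\le DR_n .
\end{equation}
Let $t^\ast=n\log n/(\eta_xD)$, and note that $\log t^\ast\sim\log n$. For $s\ge(1+\gamma)t^\ast$ we have $\eta_x\Gamma_s/\log s\ge1+\gamma-o(1)$, because $s/\log s$ increases. At $t=(1-\gamma)t^\ast$ this ratio tends to $1-\gamma$. The first claim follows from \eqref{early} and \eqref{late}.

By Proposition \ref{value}, we can fix a constant $k\ge5\eta_{\min}$. The agents within distance $k$ of $A$ are bounded in number and include a minimizer of $\eta_y$. The first claim applies to each of them. Every other agent has $\eta_y\ge k$. For these agents use \eqref{m2} with $\bar\eta=k$ and $\epsilon=1/4$, so that $\beta\ge k/2$. Sum over agents and over unit intervals, using \eqref{osc}. The probability that any of them errs after time $n\log n/(\eta_{\min}D)$ is at most $n^{2-k/(2\eta_{\min})+o(1)}$, which tends to zero.
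\end{proof}

By Theorem \ref{main}(c), agent $x$ is correct with any prescribed confidence at a time of order $n$. Its mistakes nevertheless continue $\log n$ times longer. On a torus of dimension at least three with uniform gossip and one informed agent, $T_x$ is asymptotically proportional to $1/(d(x,o)+1)$. The informed agent is then the slowest in the network to settle, although on its own it would stop erring in bounded time. Sparser networks behave differently.

\begin{theorem}\label{torus}
Consider uniform gossip with $A=\{o\}$. Let $x$ be at a fixed distance $d$ from $o$, let $\psi_o(\eta^\ast)=2$ with $\eta^\ast>1$, and let $n\to\infty$. On the ring, $T_x$ is bounded in probability. On the $\sqrt n\times\sqrt n$ torus, $T_x$ is bounded in probability if $(d+1)\eta^\ast D>\pi$, while if $(d+1)\eta^\ast D<\pi$, then
\[
\frac{T_x}{n\log n}\overset{p}{\longrightarrow}\frac1{(d+1)\eta^\ast D}-\frac1\pi .
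\]
\end{theorem}

\begin{proof}
For large $n$, Proposition \ref{value} gives $\eta_x=(d+1)\eta^\ast$. The maximum of $g_t$ is attained at $o$, and $q_t(o)=\frac Dn\sum_j(1-h\nu_j)^{t/h}$, where $\nu_j$ are the eigenvalues of $-L$.

On the ring, $\nu_j=1-\cos(2\pi j/n)$. For $t\ge1$, a fraction at least $1/(C\sqrt t)$ of the eigenvalues satisfy $\nu_jt\le1$. Hence $\Gamma_t\ge\sqrt t/C$ for $t\ge2$, and \eqref{early} applies.

On the torus, index the eigenvalues by the integer points $j$ of $(-\sqrt n/2,\sqrt n/2]^2$, so that $\nu_j=1-\frac12\sum_{i=1}^2\cos(2\pi j_i/\sqrt n)$. Then $4|j|^2\le n\nu_j\le\pi^2|j|^2$, and $n\nu_j\sim\pi^2|j|^2$ as $|j|/\sqrt n\to0$. Moreover,
\[
\frac{\Gamma_t}D=\frac tn+\sum_{j\ne0}\frac{1-(1-h\nu_j)^{t/h}}{n\nu_j}.
\]
Since $\sum_{0<|j|\le k}|j|^{-2}=2\pi\log k+O(1)$, the sum is at most $(1/\pi+o(1))\log n$. For a lower bound, keep the terms with $4|j|^2\ge Mn/t$, whose numerators are at least $1-e^{-M}$, and let $M$ be large. This shows that the sum is at least $(1/\pi-o(1))\log\min\{t,n\}$ as $\min\{t,n\}\to\infty$.

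If $\eta_xD>\pi$, the inequality $\log s\le\log\min\{s,n\}+s/n$ shows that \eqref{early} applies for all large $t$, uniformly in $n$. Suppose that $\eta_xD<\pi$, and write $t=cn\log n$. Uniformly for $c$ bounded away from zero, we have $\eta_x\Gamma_t=\eta_xD(c+1/\pi+o(1))\log n$ and $\log t=(1+o(c))\log n$. Thus \eqref{early} applies when $c>1/(\eta_xD)-1/\pi$, and \eqref{late} applies when $c<1/(\eta_xD)-1/\pi$.
\end{proof}

Adding links to a ring until it becomes an expander therefore delays the last mistake of $x$ from a bounded time to a time of order $n\log n$. On infinite networks the delay can become a failure to learn. Fix any agent $o$, and let
\[
\gamma_t=\int_0^t(e^{sL})_{oo}\,ds,\qquad\kappa=\liminf_{t\to\infty}\frac{\gamma_t}{\log t}\in[0,\infty].
\]
The network is {\it recurrent} if $\gamma_t\to\infty$.

\begin{theorem}\label{infinite}
Let $n=\infty$. An agent learns in probability if and only if the network is recurrent. For every agent $x$, almost surely,
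\begin{equation}\label{liminf}
\liminf_{t\to\infty}\frac{z_t(x)}{\log t}=D\kappa-\frac1{\eta_x}.
\end{equation}
All agents learn almost surely, for every signal structure satisfying (A1) and (A2), if and only if $\kappa=\infty$.
\end{theorem}

\begin{proof}
Every agent is $r$-close for some $r$. Lemma \ref{mean}(i), applied to unit sources, and the symmetry of $e^{sL}$ give $\Gamma_t=D\gamma_t+O(1)$ as $t\to\infty$. If $\gamma_t\to\infty$, then \eqref{m3} gives $z_t(x)/\Gamma_t\to1$ in $L^1$. Otherwise it shows that $\E|z_t(x)|$ is bounded. This proves the first claim.

Letting $\epsilon\to0$ in Theorem \ref{main}(a) gives the lower bound in \eqref{liminf}. If $\kappa<\infty$, choose $t_j\to\infty$ with $\gamma_{t_j}/\log t_j\to\kappa$. With probability at least $1-\epsilon$, the event in Theorem \ref{main}(b) occurs for infinitely many $t_j$. Letting $\epsilon\to0$ gives the upper bound.

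If $\kappa=\infty$, then \eqref{liminf} gives almost sure learning. If $\kappa<\infty$, let $A=\{o\}$ and $\rho_o=1$, and let each signal name the true state with probability $p>1/2$ and the false state otherwise. With $l=\log\frac p{1-p}$, we have $D=(2p-1)l$ and $\psi_o(u)=pe^{-ul}+(1-p)e^{ul}-1$. By \eqref{explicit},
\[
\eta_oD\le(2p-1)\log\frac{1+\lambda(\partial\{o\})}{1-p},
\]
which tends to zero as $p\downarrow1/2$. For $p$ near $1/2$, the right side of \eqref{liminf} is therefore negative at $x=o$.
\end{proof}

For an example, take uniform gossip on $\mathbb Z^2$, where $\kappa=1/\pi$ by the local central limit theorem. Give the origin the binary signals above, with $p=0.6$. Solving $\psi_o(\eta^\ast)=2$ gives
\[
\eta^\ast D=0.2\log\frac{3+\sqrt{8.04}}{0.8}=0.397\ldots,
\]
so $7\eta^\ast D<\pi<8\eta^\ast D$. Every agent learns in probability. However, almost surely, each of the $85$ agents within distance $6$ of the origin has $\liminf_t\mu_{x,t}(\theta_1)=0$, while every other agent has $\mu_{x,t}(\theta_1)\to1$.

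\section{Conclusion}

We studied gossip dual averaging on large networks with few informed agents. We found the lower envelope of the log-belief ratio and the probability of a mistake, with constants that match uniformly over networks of bounded degree. This gave the time of the last mistake on well connected networks, rings and tori. It also identified the infinite networks on which convergence in probability can always be improved to almost sure convergence. The lower bounds on mistakes hold for every stepsize, but they concern this algorithm and not every protocol. We have not decided whether mistakes stop in the boundary case $\eta_xD\kappa=1$. Other open directions are unbounded degrees and a number of informed agents that grows with the network.

\end{document}
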